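# Nonlinear Control Lowers the Price of Internal Stability in $\ell^p$, $1<p<2$, for Minimum Phase Plants of Relative Degree One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sznaier and Bozdag showed that direct optimization of a tracking error can produce an unstable pole/zero cancellation that outperforms every internally stabilizing linear time-invariant (LTI) controller. We ask whether an internally stabilizing ReLU controller can recover part of this difference in the worst case over all references. Performance is the $\ell^p$ gain from the increments of the reference to the error. For $1<p<2$ the answer is yes for every unstable, minimum phase, discrete time SISO plant with relative degree one and no poles on the unit circle. The plant $1/(z-a)$, $a>1$, shows that this statement holds for no other finite $p\ge1$. For this plant and $p=1$, nonlinear control helps if and only if $a<2$. For $p=2$ it never helps. For $2<p<\infty$ it helps when $a$ is close to one, but not when $a^p=2$.

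## I. Introduction

Internal stability has a price. For the plant $1/(z-a)$ and pulses of height $r_o>0$ and unknown width, Sznaier and Bozdag [1] found a cancelling controller with error $\|e\|_2=r_o\sqrt2$, against $ar_o\sqrt2$ for stabilizing LTI controllers. They used linearization to argue that nonlinear controllers cannot avoid this price. Their ReLU networks, however, are positively homogeneous and in general have no linearization at the origin. In fact, a stabilizing ReLU controller can memorize the pulses and pay nothing (Remark 1). This raises the question studied here: does any advantage survive when the controller must track *every* reference?

Classical results suggest that it does not. Nonlinear time-varying control does not improve the optimal $\ell^2$ gain [2]. Linear time variation does not improve $\ell^p$ gains [3], and neither does periodic variation of a nonlinear controller [4]. Differentiable controllers do not improve the $\ell^\infty$ gain [5]. The closest positive results are particular examples: Stoorvogel's for the $\ell^\infty$ gain [6], and a recent ReLU example with input constraints [7].

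We show that for $1<p<2$ the advantage is present for every plant in the class described in the abstract. To our knowledge, no such statement for a whole class of plants has been proved before. The proof does not compute the LTI optimum. Instead, it shows that optimality of LTI control would produce a random worst case reference with contradictory properties.

Section II fixes the setting and Section III proves the main result. Section IV returns to the example of [1] and shows that the range of $p$ is sharp. Section V concludes, and the Appendix lists the standard facts that we use.

## II. Notation and Definitions

Let $\lambda=z^{-1}$ be the unit delay, $\Delta\doteq1-\lambda$ and $\mathbb N\doteq\{0,1,\dots\}$. We write $t^{\langle\alpha\rangle}\doteq|t|^\alpha\operatorname{sign}t$ and, for $p>1$, $q\doteq p/(p-1)$. Powers and products of sequences are taken entrywise. The truncation of $x$ at time $\tau$ is $(x)_\tau$, and $\mathcal{RH}_\infty$ is the set of stable, proper, real rational transfer functions.

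The loop starts at rest at time zero and is given by
$$A(\lambda)y=\lambda B(\lambda)(u+w),\qquad e=r-y,\qquad u=C(e),\tag{1}$$
where $C$ is causal. The polynomial $A(\lambda)=\prod_{i=1}^m(1-a_i\lambda)$ is real, with $m\ge1$ and $|a_i|>1$, and $B,1/B\in\mathcal{RH}_\infty$. These are the unstable minimum phase plants with relative degree one and no poles on the unit circle. The example of [1] is $A=1-a\lambda$, $B=1$.

A *mode* is a two-sided real solution of $Av=0$. Modes decay exponentially in backward time.

**Definition 1.** A controller is *internally stabilizing* if $(r,w)\to(e,u)$ has finite $\ell^\infty$ gain. Its *cost* $\gamma_p(C)$ is the infimum of those $\gamma$ for which there is a $K<\infty$ such that
$$\|(e)_\tau\|_p\le\gamma\|(\Delta r)_\tau\|_p+K\|(w)_\tau\|_p\quad\text{for all }r,w,\tau.\tag{2}$$
The infimum of the cost over all internally stabilizing causal controllers is $\gamma_p^{NL}$. The infimum over the finite dimensional LTI ones is $\gamma_p^{LTI}$.

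For $p=1$, the cost compares the total absolute error with the total variation of the reference.

**Definition 2.** A *predictor* is an operator $(Qx)_k=f(x_{k-1},\dots,x_{k-L})$ with $L$ finite and $f$ continuous and positively homogeneous of degree one. It is a *ReLU predictor* if $f$ is a ReLU network without biases. We set
$$\Gamma(Q)\doteq\sup\{\|A\xi-Q(A\xi)\|_p:\ \xi\in\ell^p(\mathbb Z),\ \|\xi\|_p=1\}.$$

## III. Worst case tracking for unstable plants

We consider in turn (A) optimization without internal stability, (B) stabilizing controllers built from predictors, and (C) the comparison between ReLU and LTI controllers.

### A. Input/output optimization

When $w=0$, the controller $C=A/(B\Delta)$ gives $e=\Delta r$, a gain of one for every $p$. This is optimal, since $e_0=r_0$ for every controller. It cancels all the unstable poles, and in the first order case it is the controller $(z-a)/(z-1)$ found in [1].

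### B. Optimization over internally stabilizing controllers

Put $\xi\doteq\Delta r$. The controller can compute
$$d\doteq Ae+\lambda Bu=Ar-\lambda Bw,\qquad x\doteq\Delta d=A\xi-\lambda\Delta Bw.$$
As in the Youla parameterization, a predictor $Q$ defines a causal controller $C_Q$ through
$$\lambda Bu=(1-A)e+\lambda d+Qx,\qquad\text{which gives}\qquad e=x-Qx.\tag{3}$$
A ReLU predictor is Lipschitz on $\ell^p$ and on $\ell^\infty$, and hence so is the closed loop. Thus $C_Q$ is internally stabilizing, even incrementally, and $\gamma_p(C_Q)\le\Gamma(Q)$. Let $\gamma_p^{ReLU}$ be the infimum of the cost over these controllers. By Appendix A,
$$\gamma_p^{NL}\le\gamma_p^{ReLU}\le\Gamma(Q)\quad\text{for every predictor }Q.\tag{4}$$

Now take a stabilizing LTI controller of finite cost, and let $S$ be its transfer function from $\xi$ to $e$. The interpolation constraints give $S=HA$, where $H\in\mathcal{RH}_\infty$ has leading impulse response coefficient one. Truncating that impulse response gives
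$$\gamma_p^{LTI}=\inf\{\Gamma(Q):Q\text{ a linear predictor}\}\ge1.\tag{5}$$

**Remark 1.** Let $A=1-a\lambda$, $B=1$, and let $r$ be a pulse, so that $\xi$ has two nonzero entries. Then $(x_{k-1},\dots,x_{k-4})$ determines $\xi_{k-1}$. Indeed, two candidates for $(\xi_{k-1},\dots,\xi_{k-5})$ differ by a geometric progression with a zero entry.

These windows lie on finitely many rays, so a ReLU predictor can output $-a\xi_{k-1}$ on all of them. The resulting controller is continuous, has finite memory, is internally stabilizing, and achieves $\|e\|_2=|r_o|\sqrt2$ on every pulse. Hence Theorem 1 of [1] does not extend to nondifferentiable controllers.

### C. ReLU controllers versus LTI controllers

**Theorem 1.** *For every plant of the form (1) and every $1<p<2$,*
$$\gamma_p^{ReLU}<\gamma_p^{LTI}.$$

The theorem follows from (4) and the next two lemmas. Fix $1<p<2$ and $\gamma\doteq\gamma_p^{LTI}$. For two-sided sequences $\xi,e$ write
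$$x\doteq A\xi,\qquad\psi\doteq\xi^{\langle p-1\rangle},\qquad\phi\doteq\gamma^{-p}e^{\langle p-1\rangle}.$$
When the sequences are random, $\mathbb P_n$, $\mathbb E_n$ and $\operatorname{Var}_n$ refer to a regular conditional distribution given $\mathcal F_n\doteq\sigma(x_k,e_k:k\le n)$.

**Lemma 1.** *Suppose that $\Gamma(Q)\ge\gamma$ for every predictor $Q$. Then there are numbers $(s_l)_{l\ge0}$, with $s_0=1$ and $s_j\ne0$ for some $j\ge1$, and a random process $(\xi_k,e_k)_{k\in\mathbb Z}$ such that:*

- *(P1) $|e_0|=1$ and $\sup_k\mathbb E(|\xi_k|^p+|e_k|^p)<\infty$;*
- *(P2) $\mathbb E_n\psi_k=\sum_{l=0}^{n-k}s_l\phi_{k+l}$ whenever $n\ge\max(k,0)$;*
- *(P3) if $s_l\ne0$, there is a constant $C_l$ such that $|\psi_k|\le C_l|\phi_{k+l}|$ almost surely for all $k$.*

*Proof.* By (5), choose linear predictors $Q^i$ such that the polynomials $S^i=(1-Q^i)A=\sum_l s^i_l\lambda^l$ have induced norms $\gamma_i\to\gamma$. Since $|s_l^i|\le\gamma_i$, we may assume that $s_l^i\to s_l$ for each $l$. Then $s_0=1$, and $\sum_ls_la_1^{-l}=0$ by dominated convergence. Hence $s_j\neq0$ for some $j\ge1$.

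*Step 1: nearly worst case inputs.* A *test* consists of integers $k$ and $n\ge\max(k,0)$, together with a continuous compactly supported function $h$ of $(x_l,e_l)_{-L\le l\le n}$. For each $n$ and $L$ we take $h$ from a countable uniformly dense family, and we enumerate all the tests.

For $\xi\in\ell^p(\mathbb Z)$ and $e=S^i\xi$, a test defines
$$G_t\doteq|e_t|\,h\!\left(\frac{(x_{t+l},e_{t+l})_{-L\le l\le n}}{|e_t|}\right),\qquad R_t\doteq\sum_{l>n-k}s_l^iG_{t-k-l},$$
with $G_t=0$ when $e_t=0$. Since $e=x-Q^ix$, the map $x\mapsto R$ is a predictor. The tail of $S^i$ used here has norm at most $(n-k+2)\gamma_i$. So $\|G\|_p+\|R\|_p\le c\|\xi\|_p$, where $c$ depends on the test but not on $i$.

Let $\mathcal K_i$ be the convex hull of the maps $\pm R$ given by the first $i$ tests. By hypothesis, every $R\in\mathcal K_i$ has a unit input with $\|e+R\|_p^p>\gamma^p-1/i$. By compactness, finitely many inputs suffice. This expression is convex in $R$, so the minimax theorem gives a random unit input, with expectation denoted $\mathsf E$, such that
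$$\mathsf E\|e+R\|_p^p\ge\gamma^p-1/i\quad\text{for all }R\in\mathcal K_i.\tag{6}$$
Taking $R=0$ shows that $Z_i\doteq\mathsf E\|e\|_p^p\to\gamma^p$.

*Step 2: first order conditions.* Fix a test and $0<\epsilon<1$. Applying (6) to $\pm\epsilon R$ and using (14) gives
$$p\epsilon\gamma^p|\mathsf E\langle\phi,R\rangle|\le2(c\epsilon)^p+o(1)\qquad(i\to\infty).$$
As $\epsilon$ is arbitrary, $\mathsf E\langle\phi,R\rangle\to0$.

In the norm $(\mathsf E\|\cdot\|_q^q)^{1/q}$, both $\psi$ and $(S^i)^*\phi$ have size at most $1+o(1)$. Their expected pairings with $\xi$ tend to one. By uniform convexity, their difference tends to zero. Pairing this difference with a shift of $G$ gives
$$\mathsf E\sum_tG_t\Big(\psi_{t+k}-\sum_{l=0}^{n-k}s_l^i\phi_{t+k+l}\Big)=\mathsf E\langle\phi,R\rangle+o(1)\to0.\tag{7}$$

*Step 3: a second order condition.* Let $s_l\ne0$. Because $p<2$, we can choose $\epsilon\in(0,1)$ and $M$ such that
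$$\epsilon^p|s_l|^p-M^{-p}>\gamma^p\epsilon^2.$$
Let $\chi_t$ be the indicator of $|\xi_t|>M|e_{t+l}|$, and put $\beta_i\doteq\mathsf E\sum_t\chi_t|\xi_t|^p$. Perturb the input to $\xi'_t=(1+\epsilon\chi_t\zeta_t)\xi_t$, where the $\zeta_t$ are independent fair signs. Then $\mathsf E\|\xi'\|_p^p\le1+\epsilon^2\beta_i$.

By Jensen's inequality, the average of $|(S^i\xi')_{t+l}|^p$ over the signs is at least
$$\max\big(|e_{t+l}|^p,\ \epsilon^p|s_l^i|^p\chi_t|\xi_t|^p\big)\ge|e_{t+l}|^p+(\epsilon^p|s^i_l|^p-M^{-p})\chi_t|\xi_t|^p.$$
Summing over $t$ gives
$$Z_i+(\epsilon^p|s_l^i|^p-M^{-p})\beta_i\le\gamma_i^p(1+\epsilon^2\beta_i).$$
Hence $\beta_i\to0$.

*Step 4: passage to the limit.* We recenter at a time chosen with weight $|e_t|^p$, as is done for spectral tail processes [8]. That is, define a probability law on pairs of sequences by
$$\mathbb E^iF\doteq Z_i^{-1}\,\mathsf E\sum_{t:\,e_t\ne0}|e_t|^pF\big((\xi_{t+\cdot},e_{t+\cdot})/|e_t|\big).$$
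Under this law $|e_0|=1$, $\mathbb E^i|e_k|^p\le1$ and $\mathbb E^i|\xi_k|^p\le1/Z_i$. The laws are therefore tight in the product topology, and any weak limit satisfies (P1).

Step 3 gives $\mathbb E^i(|\xi_k|-M|e_{k+l}|)_+^p\le\beta_i/Z_i\to0$, which proves (P3). Finally, (7) says that
$$\mathbb E^i\Big[h\cdot\Big(\psi_k-\sum_{l=0}^{n-k}s_l^i\phi_{k+l}\Big)\Big]\to0.$$
The integrands are bounded in $L^q$, hence uniformly integrable. So the limiting expectation is zero for every test, which proves (P2). ∎

**Lemma 2.** *No numbers $(s_l)$ and process $(\xi,e)$ have the properties listed in Lemma 1.*

*Proof.* Fix $j\ge1$ with $s_j\ne0$. Throughout, $N$ ranges over $j\mathbb N$.

By (P1), $\sum_k(|\xi_k|^p+|e_k|^p)/(1+k^2)<\infty$ almost surely, so the paths grow at most polynomially in both directions. The stable anticausal inverse of $A$ then recovers $\xi$ from $x$. In particular, $\xi$ is $\mathcal F_\infty$-measurable.

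Let $V$ be the space of restrictions of modes to $j\mathbb Z$. Its elements satisfy a recurrence of order $m$ with roots $a_i^j$, so any $m$ consecutive entries determine them. Two paths with the same $(x_k)_{k\le N}$ differ by a mode on $k\le N$. Thus, for $c$ finitely supported in $j\mathbb Z\cap(-\infty,N]$,
$$c\perp V\ \Longrightarrow\ \operatorname{Var}_N\sum_kc_k\xi_k=0.\tag{8}$$

*Step 1: a shift inequality.* Since $q>2$, the variables $\psi_k$ and $\phi_k$ are in $L^2$. By (P2), the martingale $\mathbb E_n\psi_k$ has increments $s_{n-k}\phi_n$, and it converges to $\psi_k$. Hence, for $c$ finitely supported on $k\le N$,
$$\operatorname{Var}_N\sum_kc_k\psi_k=\sum_{n>N}\Big(\sum_kc_ks_{n-k}\Big)^2\,\mathbb E_N\phi_n^2.\tag{9}$$
Also $\phi_n=\mathbb E_n\psi_n$ for $n\ge0$, so (P3) gives
$$\mathbb E_N\phi_n^2\le C_l^2\,\mathbb E_N\phi_{n+l}^2\qquad(n\ge N,\ s_l\ne0).\tag{10}$$
Combining (9) with (10) for $l=j$, we obtain
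$$\operatorname{Var}_N\sum_kc_k\psi_{k-j}\le C_j^2\operatorname{Var}_N\sum_kc_k\psi_k.\tag{11}$$

*Step 2: the input is never known exactly.* We claim that
$$\operatorname{Var}_N\psi_N>0\quad\text{almost surely, for every }N\in j\mathbb N.\tag{12}$$
Otherwise, work under a conditional law $\mathbb P_N$ for which this variance vanishes. By (11), $\xi_k$ is constant for all $k\le N$ in $j\mathbb Z$. By (8), $\operatorname{Var}_n\psi_n=0$ for all $n\ge N$ in $j\mathbb Z$. By (9), $\phi_{n+j}=0$ for these $n$.

Let $\mathcal S$ be the additive semigroup generated by $\{l:s_l\ne0\}$. If $n\in\mathcal S$, then $jn+j$ is obtained from $n$ by adding an element of $\mathcal S$. So (10) gives $\phi_n=0$ for all $n\ge N$ in $\mathcal S$.

Since $\phi_0\ne0$, there is a last $k\in\mathcal S$ with $\phi_k\ne0$, and $k<N$. Now (P2) gives $\mathbb E_N\psi_k=\phi_k\ne0$, whereas (P3) gives $|\psi_k|\le C_j|\phi_{k+j}|=0$. This proves (12).

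By (12) and (P3), $\phi_N\ne0$. Moreover,
$$|\phi_N|=|\mathbb E_N\psi_N|\le C_0|\phi_N|\,\mathbb P_N(\xi_N\ne0),$$
so $\mathbb P_N(\xi_N\ne0)\ge1/C_0$. By Lévy's zero-one law, almost surely $\xi_N\ne0$ for infinitely many $N$.

*Step 3: the magnitudes satisfy a linear recurrence.* Fix a typical sample path $\omega$. Evaluate all conditional laws at $\omega$, and define the constants
$$g_k\doteq|\xi_k(\omega)|^{2-p},\qquad k\in j\mathbb Z.$$
We show that $g$ is an exponential polynomial on $j\mathbb Z$ (Appendix B).

Put $\sigma_N\doteq\sum_{i=0}^{m-1}\operatorname{Var}_N\xi_{-ij}$, which is finite by (P3). By (8) and (12), $\sigma_N>0$, and $\operatorname{Var}_N\xi_k=O(\sigma_N)$ as $N\to\infty$ for each fixed $k\in j\mathbb Z$.

Under $\mathbb P_N$, the difference $\xi-\xi(\omega)$ agrees with a mode up to time $N$. By (P3) with $l=0$, its values at times $N-m+1,\dots,N$ are bounded by a polynomial in $N$. Modes decay exponentially backwards, so the conditional support of each fixed $\xi_k$ shrinks to $\xi_k(\omega)$.

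The map $\psi_k\mapsto\xi_k=\psi_k^{\langle q-1\rangle}$ is continuously differentiable, with derivative $(q-1)g_k$ at $\psi_k(\omega)$. Subtracting its linear part leaves a map with Lipschitz constant $o(1)$ on the conditional support. Therefore
$$\operatorname{Var}_N\big(\xi_k-(q-1)g_k\psi_k\big)=o(1)\operatorname{Var}_N\psi_k.\tag{13}$$
If $g_k\ne0$, this gives $\operatorname{Var}_N\psi_k=O(\sigma_N)$. By Step 2 there are arbitrarily large such $k$, so (11) extends the bound to every $k\in j\mathbb Z$.

Along a subsequence of $N$, we can therefore define a positive semidefinite form on finitely supported sequences on $j\mathbb Z$ by
$$\mathcal B(c)\doteq\lim\sigma_N^{-1}\operatorname{Var}_N\sum_kc_k\psi_k.$$
By (13),
$$\lim\sigma_N^{-1}\operatorname{Var}_N\sum_kc_k\xi_k=(q-1)^2\mathcal B(gc).$$
Let $U$ be the space of sequences on $j\mathbb Z$ that are orthogonal to every null vector of $\mathcal B$. It has three properties.

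- $\lambda^jU\subseteq U$, by (11).
- $gU\subseteq V$, since (8) makes $gc$ a null vector whenever $c\perp V$.
- $gU\ne\{0\}$. Indeed, the normalization gives $g_k^2\mathcal B(\delta_k)>0$ for some unit vector $\delta_k$, and the $k$th column of the matrix of $\mathcal B$ lies in $U$.

A nonzero element of $V$ has no $m$ consecutive zeros, so neither does $g$. It follows that
$$\nu\mapsto\big(g\nu,\ g\lambda^j\nu,\ \dots,\ g\lambda^{(m-1)j}\nu\big)$$
is an injection of $U$ into $V^m$. Thus $U$ is finite dimensional, and the shift has an eigenvector $\nu_{jk}=\rho^k$, $\rho\ne0$, in its complexification.

Now $g\nu$ lies in the complexification of $V$, so $g$ is an exponential polynomial. Since $g$ grows at most polynomially in both directions, all its roots have modulus one.

*Step 4: the input is known exactly.* Take two copies $\xi,\xi'$ that are conditionally independent given $\mathcal F_0$, with sequences $g,g'$ as in Step 3. For $k\le0$ in $j\mathbb Z$ we have $\xi_k-\xi'_k=v_k$, for some $v\in V$.

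Then $|g_k-g'_k|\le|v_k|^{2-p}$ decays exponentially as $k\to-\infty$. All roots of $g-g'$ have modulus one, so $g=g'$. Consequently $v_k\in\{0,2\xi_k\}$ for these $k$, and for every integer $i\ge1$,
$$|v_k|\,g_k^i\le|v_k|^{1+i(2-p)}.$$
The roots of the exponential polynomial $vg^i$ have moduli at most $\max_l|a_l|^j$, independently of $i$. The backward decay rate of the right side becomes arbitrarily large with $i$. Hence $vg^i=0$ for large $i$.

Since $v_0\ne0$ would imply $g_0\ne0$, we conclude that $v_0=0$. So $\xi_0=\xi'_0$ almost surely, which contradicts (12) at $N=0$. ∎

## IV. The first order example and the limitations of nonlinear control

**Theorem 2.** *Let $A=1-a\lambda$, $B=1$ and $a>1$.*

1. *$\gamma_1^{LTI}=1+a$. If $a<2$, then $\gamma_1^{ReLU}\le 3a/2<\gamma_1^{LTI}$. If $a\ge2$, then $\gamma_1^{NL}=\gamma_1^{LTI}$.*
2. *$\gamma_2^{NL}=\gamma_2^{LTI}=a$. If $2<p<\infty$ and $a^p=2$, then $\gamma_p^{NL}=\gamma_p^{LTI}=2^{1/q}$.*
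3. *If $2<p<\infty$, then $(\gamma_p^{ReLU})^q\le1+2(a^p-1)^{q-1}$, while $\gamma_p^{LTI}\ge c_p$ for a constant $c_p>1$ independent of $a$.*

The case $p=2$ is classical [2] and is included for completeness. For the value $a=1.1$ used in [1], part 1 lowers the optimal cost from $2.1$ to at most $1.65$.

The proof uses a forecasting problem. Let $\eta_k=0$ for $k<0$. A *forecaster* chooses $\hat\eta_k$ as a function of $\eta_0,\dots,\eta_{k-1}$, with $\hat\eta_0=0$. Define
$$\mathcal L_n\doteq\sum_{k=0}^na^{pk}|\eta_k-\hat\eta_k|^p,\qquad\mathcal V_n(\theta)\doteq\sum_{k=-\infty}^na^{pk}|\eta_k-\theta|^p.$$

**Lemma 3.** *(a) If a causal controller satisfies (2), there is a $K'$ such that, for every $N\ge3$, some forecaster satisfies*
$$\mathcal L_n^{1/p}\le\gamma\mathcal V_n(\theta)^{1/p}+K'|\theta|a^{-N}\quad\text{for all }\eta,\theta,n.$$

*(b) If a continuous positively homogeneous forecaster satisfies $\mathcal L_n\le\gamma^p\mathcal V_n(\theta)$ for all $\eta,\theta,n$, then $\gamma_p^{ReLU}\le\gamma$. If it is linear, then $\gamma_p^{LTI}\le\gamma$.*

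*Proof.* (a) Take $r_0=0$ and
$$r_t=-\frac{\theta a^{t+1-N}}{a-1}\quad(1\le t<N),\qquad\xi_{N+k}=a^k(\eta_k-\theta)\quad(k\ge0).$$
Let $w_0=r_1$ and $w_t=0$ otherwise. Then $x_t=0$ for $t<N$ and $x_{N+k}=a^k(\eta_k-\eta_{k-1})$, whatever the value of $\theta$.

By induction on $e_t=d_t+ae_{t-1}-u_{t-1}$, the difference $e_t-x_t$ is a function of the earlier values of $x$. It vanishes when they do, by (2) with $r=w=0$. So $e_{N+k}=a^k(\eta_k-\hat\eta_k)$ for some forecaster. Now apply (2), noting that $\xi_t=-\theta a^{t-N}$ for $2\le t<N$ and $\xi_1=w_0=O(|\theta|a^{-N})$.

(b) Let $x=A\xi$, and divide $\mathbb Z$ into blocks of length $L$. On the block starting at $t$, set
$$\eta_k=\sum_{l=0}^ka^{-l}x_{t+l}=a^{-k}\xi_{t+k}-a\xi_{t-1},$$
and predict $x_{t+k}$ by $a^k(\hat\eta_k-\eta_{k-1})$. The $p$th powers of the errors on this block sum to $\mathcal L_{L-1}$. With $\theta=-a\xi_{t-1}$, this is at most
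$$\gamma^p\Big(\sum_{k=0}^{L-1}|\xi_{t+k}|^p+\frac{a^p}{a^p-1}|\xi_{t-1}|^p\Big).$$
Average the predictions over the $L$ placements of the blocks, as in the shift averaging of [3], [4]. By convexity, the resulting predictor has $\Gamma(Q)^p\le\gamma^p(1+O(1/L))$. Now use (4) or (5). ∎

*Proof of Theorem 2.*

*Part 1, the LTI value.* If $S=(1-Q)A$ with $Q$ linear, then $s_0=1$ and $\sum_{l\ge1}s_la^{-l}=-1$. Hence $\sum_l|s_l|\ge1+a$, with equality for $S=A$.

*Part 1, the upper bound.* We first forecast bits $b_k$ that are constant for $k<0$, by a potential argument in the spirit of Cover [9]. Let $W_n^0$ and $W_n^1$ be the sums of $a^k$ over those $k\le n$ with $b_k=0$ and $b_k=1$, respectively. Put
$$M_n\doteq|W_n^1-W_n^0|,\qquad\Phi_n\doteq\tfrac a2(a^n-M_n)_+.$$
Choose $\hat b_{n+1}\in[0,1]$ at distance $\Phi_n/a^{n+1}$ from the heavier symbol, breaking ties arbitrarily. The loss at this step is $a^{n+1}|b_{n+1}-\hat b_{n+1}|$.

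If the heavier symbol occurs, the loss is $\Phi_n$ and $\Phi_{n+1}=0$. If the lighter symbol occurs, then $\min(W^0,W^1)$ increases by $\mu=\min(M_n,a^{n+1})$, and
$$\text{loss}-\Phi_n=a\min(M_n,a^n)\le a\mu,\qquad\Phi_{n+1}=\tfrac a2\big(a^{n+1}-|a^{n+1}-M_n|\big)_+\le\tfrac a2\mu.$$
Since $\Phi_{-1}=0$, the total loss up to time $n$ is at most $\frac{3a}2\min(W_n^0,W_n^1)$.

For real data we use threshold decomposition [10]. Apply this rule to $b_k^t=1\{\eta_k>t\}$ for every real $t$, and set
$$\hat\eta_k=\int_{\mathbb R}\big(\hat b_k^t-1\{t<0\}\big)\,dt.$$
Constant bit sequences are forecast exactly, so the integrand has compact support. This forecaster is Lipschitz and positively homogeneous. For each $t$, we have $\min(W^0_n,W^1_n)\le\sum_{k\le n}a^k|b_k^t-1\{\theta>t\}|$. Integration gives $\mathcal L_n\le\frac{3a}2\mathcal V_n(\theta)$, and Lemma 3(b) applies.

*Part 1, the lower bound for $a\ge2$.* Let $\eta_0=1$, and let $\eta_1,\eta_2,\dots$ be independent fair bits. Let $T$ be the first $k\ge1$ with $\eta_k=\eta_{k-1}$, capped at $n$. Since $\mathbb P(T\ge k)=2^{1-k}$ for $1\le k\le n$, every forecaster has
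$$\mathbb E\mathcal L_T\ge\Sigma_n\doteq\sum_{k=0}^n(a/2)^k.$$
Along the alternating sequence, $\mathcal V_k(\eta_k)\le a^{k+1}/(a^2-1)+1/(a-1)$. Repeating the last bit leaves this quantity unchanged. Therefore
$$\mathbb E\mathcal V_T(\eta_T)\le\frac a{a^2-1}\Big[\frac12\sum_{k=0}^{n-1}(a/2)^k+(a/2)^n\Big]+\frac1{a-1}=\frac{\Sigma_n}{a+1}+O(1).$$
Apply Lemma 3(a) pathwise with $\theta=\eta_T$, take expectations, and let $N\to\infty$. Since $\Sigma_n\to\infty$ for $a\ge2$, we obtain $\gamma\ge1+a$.

*Part 2.* Lemma 3(a) with $n=0$ and $\eta_0=1$, together with (17), gives
$$(\gamma_p^{NL})^q\ge1+(a^p-1)^{q-1}.$$
For $p=2$, this bound is attained by $S=(1-a\lambda)/(1-\lambda/a)$.

For $p>2$ and $a^p=2$, use the linear forecaster $\hat\eta_{k+1}=(\hat\eta_k+\eta_k)/2$. By (15),
$$|\eta_k-\hat\eta_k|^p+2^p|\hat\eta_{k+1}-\theta|^p\le2^{p-1}\big(|\eta_k-\theta|^p+|\hat\eta_k-\theta|^p\big).$$
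Multiply by $2^k$ and sum over $0\le k\le n$. The terms $|\hat\eta_k-\theta|^p$ telescope, and $|\hat\eta_0-\theta|^p=\sum_{k<0}2^k|\theta|^p$. Thus $\mathcal L_n\le2^{p-1}\mathcal V_n(\theta)$, and Lemma 3(b) gives $\gamma_p^{LTI}\le2^{1/q}$.

*Part 3.* Let $\hat\eta_n$ be the unique minimizer of $\mathcal V_{n-1}$. It is continuous and positively homogeneous in the data. By (16),
$$\mathcal V_{n-1}(\theta)\ge\min\mathcal V_{n-1}+\frac{a^{pn}|\theta-\hat\eta_n|^p}{2^{p-1}(a^p-1)}.$$
Add $a^{pn}|\eta_n-\theta|^p$ and use (17) to get
$$\min\mathcal V_n-\min\mathcal V_{n-1}\ge\big(1+2(a^p-1)^{q-1}\big)^{1-p}a^{pn}|\eta_n-\hat\eta_n|^p.$$
Summing and applying Lemma 3(b) gives the upper bound.

For the LTI bound, let $\zeta_k$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then $\mathbb E\zeta_0=0$ but $\mathbb E\zeta_0^{\langle p-1\rangle}\ne0$. So there is a $\theta$ with
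$$c_p^p\doteq\mathbb E|\zeta_0|^p\big/\mathbb E|\zeta_0-\theta|^p>1.$$
This is the known failure of centering to be a contraction on $L^p$ [11].

Apply any linear $S=(1-Q)A$ to the input $\xi_k=a^k(\zeta_k-\theta)1\{k\le0\}$. Since $S$ annihilates the mode $a^k$, for $k\le0$ the output is $a^k\zeta_k$ plus an independent centered variable. Jensen's inequality gives $\mathbb E\|S\xi\|_p^p\ge c_p^p\,\mathbb E\|\xi\|_p^p$, and (5) completes the proof. ∎

## V. Conclusions

Among finite $p\ge1$, nonlinear control lowers the price of internal stability for all plants (1) exactly when $1<p<2$. In that range a finite window ReLU predictor suffices, and the resulting loop is incrementally stable.

Theorem 1 does not estimate the size of the improvement or of the network, and the controllers (3) use a model of the plant. We have not treated non-minimum phase zeros or higher relative degree. For the first order plant and $2<p<\infty$, we do not know whether $a=2^{1/p}$ is the only pole at which LTI control is optimal.

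## Appendix: Background material

### A. ReLU approximation

ReLU networks without biases form a vector lattice containing the linear functions and $\|\cdot\|_\infty$. By the lattice Stone–Weierstrass theorem, they are dense in the continuous functions on the unit sphere of $(\mathbb R^L,\|\cdot\|_\infty)$. Being a dense subspace, they also interpolate any data on finitely many points of that sphere. By homogeneity, a uniform error $\epsilon$ on the sphere changes $Qx$ by at most $\epsilon L^{1/p}\|x\|_p$.

### B. Exponential polynomials

An exponential polynomial is a sequence $f_k=\sum_iP_i(k)\rho_i^k$, with finitely many distinct nonzero *roots* $\rho_i$ and nonzero polynomials $P_i$. The empty sum is allowed. Sequences on $j\mathbb Z$ are indexed by $k/j$. These sequences are closed under sums and products. If $f\ne0$, then
$$\limsup_{k\to\infty}|f_k|^{1/k}=\max_i|\rho_i|,\qquad\limsup_{k\to\infty}|f_{-k}|^{1/k}=\max_i|\rho_i|^{-1}.$$

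### C. Scalar inequalities

For real $u,v$ and $c>0$,
$$|u+v|^p\le|u|^p+pu^{\langle p-1\rangle}v+2|v|^p\qquad(1<p\le2),\tag{14}$$
$$|u+v|^p+|u-v|^p\le2^{p-1}(|u|^p+|v|^p)\qquad(p\ge2),\tag{15}$$
$$|u+v|^p\ge|u|^p+pu^{\langle p-1\rangle}v+2^{1-p}|v|^p\qquad(p\ge2),\tag{16}$$
$$\min_t\big(|t|^p/c+|u-t|^p\big)=(1+c^{q-1})^{1-p}|u|^p\qquad(p>1).\tag{17}$$
Inequality (14) follows from the Hölder continuity of $t^{\langle p-1\rangle}$, and (15) is Clarkson's inequality. Applying (15) to $u+v$ and $u$, and then using convexity, gives (16). Identity (17) is the equality case of Hölder's inequality.

## References

[1] M. Sznaier and M. Bozdag, "Challenges in model agnostic controller learning for unstable systems," arXiv:2505.11641, 2025.

[2] P. P. Khargonekar and K. Poolla, "Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers," *Systems & Control Letters*, 1986.

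[3] H. Chapellat and M. Dahleh, "Analysis of time-varying control strategies for optimal disturbance rejection and robustness," *IEEE Trans. Automatic Control*, 1992.

[4] R. Schmid and C. Zhang, "Performance limitations of nonlinear periodic sampled-data controllers for $L_p$ disturbance rejection," *IEEE Trans. Automatic Control*, 2003.

[5] M. A. Dahleh and J. S. Shamma, "Rejection of persistent bounded disturbances: Nonlinear controllers," *Systems & Control Letters*, 1992.

[6] A. A. Stoorvogel, "Nonlinear $L_1$ optimal controllers for linear systems," *IEEE Trans. Automatic Control*, 1995.

[7] G. C. Calafiore and L. El Ghaoui, "Implicit neural networks as static controllers: Certificates and performance separation," arXiv:2607.11122, 2026.

[8] B. Basrak and J. Segers, "Regularly varying multivariate time series," *Stochastic Processes and their Applications*, 2009.

[9] T. M. Cover, "Behavior of sequential predictors of binary sequences," *Trans. Fourth Prague Conference on Information Theory*, 1965.

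[10] P. D. Wendt, E. J. Coyle and N. C. Gallagher, "Stack filters," *IEEE Trans. Acoustics, Speech, and Signal Processing*, 1986.

[11] C. Franchetti, "The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant," *Boll. Un. Mat. Ital. B*, 1990.
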